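# How Many Potential Support Vectors Can a Single Future Use?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A training example is a Potential Support Vector (PSV) if suitable future data turn it into a Support Vector. Each PSV may require a future of its own, whereas only one future occurs. We study how many of the $n$ PSVs of a dataset a single stream of new examples can use. The setting is hard-margin linear classification, with current inputs in general position in $\mathbb R^d$ and future examples restricted only by separability. In the plane some stream always needs $n/2$ of the PSVs, and this is sharp up to an additive constant. For every $d\ge3$ we construct datasets made entirely of PSVs in which every stream, however long, turns at most $(d+1)(1+d\log_d n)$ of them into Support Vectors. Conversely, in every dimension some stream needs more than $\log_{60}(n/5)$ of them, and $\Omega(d^2\log n/\log\log n)$ when $d\ge3$ and $n\ge100^d$. Thus, in fixed dimension $d\ge3$, knowing the future can reduce the worst-case number of retained examples from $n$ to order $\log n$, and no further.**

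***Index Terms*—Support Vector Machines, Potential Support Vectors, incremental learning, data reduction, lower bounds, sections of polytopes.**

## I. Introduction

A Support Vector Machine (SVM) depends on its training set only through its Support Vectors (SVs). When examples are added, as in incremental training [2], [3], points that were irrelevant may become SVs. A learner that wants to retrain exactly must therefore store more than its current SVs.

For separable data, Varagnolo, Del Favero, Dinuzzo, Schenato and Pillonetto [1] identify the examples that are SVs of some enlargement of the dataset. They call them Potential Support Vectors (PSVs), characterize them by linear programming, and show that one new example suffices to activate any given PSV. They conclude that the output of their procedure cannot be improved. For data in general position, the PSVs form the version space compression set studied in selective and active learning [4], [5]. In [6], exact reductions for the hard-margin SVM are obtained by vector optimization. In [7], minimal training sets are designed that force an SVM to return a prescribed classifier.

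The set of PSVs is a union over all possible futures, and these futures may exclude one another. An example that activates one PSV also shrinks the version space, so it may make other PSVs useless forever. This leads to the following problem:

**Question 1** How many PSVs can become SVs along one and the same stream of future examples? How much less would a learner have to store if it knew the stream?

We are not aware of earlier work on this question. The closest results concern sections of polytopes. In [8] it is proved that every three-dimensional polytope with $n$ facets has a plane section with $\Omega(\log n/\log\log n)$ sides, and that this order is optimal. See [9] for the relation with Moser's shadow problem and for an account of an earlier logarithmic example. We borrow two ideas from this literature: building polytopes at many scales, and trading branching against depth.

A plane section of the version space does yield a stream. A stream, however, can change direction at every step, and we show that in fixed dimension $d\ge3$ the right order is $\log n$. By [8], this lower bound cannot be obtained from a single section. We also determine the dependence on $d$, up to a factor $O(\log\log n)$, for all $n\ge100^d$. These results assume that the current inputs are in general position, and allow future inputs anywhere in $\mathbb R^d$.

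Sec. II fixes the notation and Sec. III formalizes Question 1. Sec. IV gives the lower bounds, Sec. V the examples and their consequences, and Sec. VI the conclusions. Proofs are collected in the Appendix.

## II. Notation

We use the following conventions:

- an example is a pair $(x,y)\in\mathbb R^d\times\{+1,-1\}$, with $d\ge2$, and a dataset is a finite set of examples;
- $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm;
- a *slab* is a triple $\sigma=(u,\beta,\alpha)$ with $\|u\|=1$ and $\beta<\alpha$. Its *normal* is $u$ and its *width* is $\alpha-\beta$;
- $\sigma$ *separates* $(x,+1)$ if $u\cdot x\ge\alpha$, and $(x,-1)$ if $u\cdot x\le\beta$. It *touches* the example if equality holds, and *clears* it if the inequality is strict;
- $\sigma$ is identified with $(w,b)=(2u,-\alpha-\beta)/(\alpha-\beta)$. Its width is then $2/\|w\|$, and separation reads $y(w\cdot x+b)\ge1$;
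- a *rung* of $\sigma$ is a pair $(p,q)$ with $u\cdot p=\alpha$ and $q=p-(\alpha-\beta)u$. We regard it as the two examples $(p,+1)$ and $(q,-1)$.

A separable dataset with both classes has a unique widest separating slab. Its middle hyperplane is the Optimal Separating Hyperplane (OSH), and the examples it touches are the SVs. We recall two classical facts:

- **(F1)** A separating slab is the widest one if and only if it has a rung $(p,q)$ with $p$ in the convex hull of the positive inputs and $q$ in that of the negative inputs [10].
- **(F2)** Call two facets of a $k$-dimensional polytope, $k\ge2$, adjacent if they share a face of dimension $k-2$. The resulting graph is $k$-connected. This is the polar form of Balinski's theorem [11]. In a simple polytope, any two facets that intersect are adjacent.

## III. Support Vector Classification Along a Future

**Assumption 2** The dataset $\mathcal D$ is linearly separable, contains both classes and has at least $d+1$ examples. No $d+1$ of its inputs lie on a hyperplane.

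A *future* is a finite sequence $\mathcal F$ of examples such that $\mathcal D\cup\mathcal F$ is separable. We write $\mathcal F_t$ for its first $t$ terms, $t\ge0$. As in [1], an example of $\mathcal D$ is a PSV if it is an SV of $\mathcal D\cup\mathcal F$ for some future. Throughout, $n$ denotes the number of PSVs of $\mathcal D$.

**Definition 3** A future $\mathcal F$ *activates* an example of $\mathcal D$ if the example is an SV of $\mathcal D\cup\mathcal F_t$ for some $t$. A subset $\mathcal S\subseteq\mathcal D$ with both classes is *sufficient* for $\mathcal F$ if $\mathcal S\cup\mathcal F_t$ and $\mathcal D\cup\mathcal F_t$ have the same OSH for every $t$. We set
$$R(\mathcal D):=\max_{\mathcal F}\#\{\text{examples activated by }\mathcal F\},\qquad 
H(\mathcal D):=\max_{\mathcal F}\ \min_{\mathcal S\text{ sufficient for }\mathcal F}|\mathcal S|.$$

Thus $H(\mathcal D)$ is the worst-case number of examples stored by a learner that is told the future in advance. The activated examples are sufficient, so
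$$2\le H(\mathcal D)\le R(\mathcal D)\le n. \tag{1}$$
We prove lower bounds for $H$ and upper bounds for $R$, so every bound applies to both.

**Definition 4** A slab *isolates* an example of $\mathcal D$ if it touches it and clears all the others. A *witness* for the example is an oriented hyperplane $\{u\cdot x=c\}$, $\|u\|=1$, that passes through its input and leaves every other example of $\mathcal D$ strictly on its correct side.

In general position, the characterization in [1, Prop. 8] takes the following form.

**Lemma 5** Let Assumption 2 hold. A slab that separates $\mathcal D$ and touches an example is a limit of slabs isolating that example. An example is a PSV if and only if it has a witness.

## IV. Futures That Need Many Potential Support Vectors

### A. Chains of slabs

By (F1), adding a rung of a separating slab to the dataset makes that slab optimal. This device is used in [1] and [7]. To use it repeatedly, each new slab must respect the rungs already added.

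**Definition 6** A *chain* is a sequence of slabs that isolate distinct examples of $\mathcal D$, each with a chosen rung, such that every slab clears the rungs of all earlier slabs.

**Lemma 7** For every chain there is a future whose sufficient sets all contain the examples isolated by the chain. In particular, a chain of length $m$ gives $H(\mathcal D)\ge m$.

The simplest chains pivot around one point.

**Lemma 8** Suppose that $m$ examples have witnesses through a common point $z$, different from their inputs, and that the normals of these witnesses have pairwise positive inner products. Then there is a chain of length $m$.

Neither lemma requires general position.

### B. The planar case

In the plane, the normal of the OSH can be rotated in two directions, and one of the two rotations meets at least half of the PSVs.

**Proposition 9** If $d=2$ and Assumption 2 holds, then $H(\mathcal D)\ge\lceil n/2\rceil$. For every $n\ge3$, some such dataset with $n$ PSVs has $R(\mathcal D)\le\lceil n/2\rceil+1$.

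### C. Arbitrary dimension

The main lower bound does not depend on the dimension.

**Proposition 10** Under Assumption 2, $H(\mathcal D)>\log_{60}(n/5)$.

The proof activates one example at a time while keeping about one twelfth of the remaining candidates available. The difficulty is that earlier examples and rungs accumulate as constraints. We therefore restrict the normals to a cone on which all these constraints are implied by just two.

A second argument shows that higher dimensions force more examples to be needed.

**Proposition 11** There is an absolute constant $c_0>0$ such that, under Assumption 2, if $d\ge3$ and $n\ge100^d$ then
$$H(\mathcal D)\ge c_0\,\frac{d^2\log n}{\log\log n}.$$

One factor $d$ arises because a hyperplane can be passed through $d$ distant facets of the version space. The other comes from (F2).

## V. Datasets in Which Every Future Uses Few Potential Support Vectors

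### A. The example

**Proposition 12** For every $d\ge3$ and $n\ge d+1$ there is a dataset $\mathcal D$ of $n$ examples in $\mathbb R^d$ that satisfies Assumption 2, consists entirely of PSVs, and has
$$R(\mathcal D)\le(d+1)\bigl(1+d\lfloor\log_d n\rfloor\bigr). \tag{2}$$

The examples are arranged in a tree of clusters. A cluster can be activated only by a very thin slab. Once the optimal slab is that thin, the parameters of all later classifiers stay close to one hyperplane. The clusters of each level are placed so that no hyperplane is close to more than $d$ of them.

### B. Consequences

Combining Propositions 10–12 with (1) gives the following orders.

**Corollary 13** Let $d\ge3$, and consider the minimum of either $H$ or $R$ over the datasets in $\mathbb R^d$ that satisfy Assumption 2 and have $n$ PSVs.

1. For fixed $d$, the minimum is $\Theta(\log n)$.
2. For $n\ge100^d$, it is within a factor $O(\log\log n)$ of the bound (2), uniformly in $d$.
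3. If moreover $d\ge(\log n)^a$ for a fixed $a>0$, it is $\Theta(d^2\log n/\log d)$, with constants depending only on $a$.

Randomization is no substitute for knowing the future.

**Corollary 14** Let Assumption 2 hold. Suppose that a random subset $\mathcal S\subseteq\mathcal D$ is sufficient for each fixed future with probability at least $1-\varepsilon$. Then $\mathbb E|\mathcal S|\ge(1-\varepsilon)n$.

Indeed, every PSV forms a chain of length one, so by Lemma 7 it must belong to $\mathcal S$ with probability at least $1-\varepsilon$. On the datasets of Prop. 12 with $d=3$, a lossless discarding rule therefore keeps all $n$ examples. Whatever data arrive, at most $4+12\log_3 n$ of them will ever be SVs.

The example has to be built separately in each dimension. If a zero feature is appended to its inputs, and future examples may use that feature, then $H$ jumps to $n$. This is shown at the end of the proof of Prop. 12.

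## VI. Conclusions

For separable data in general position, the retention rule of [1] is optimal when the future is unknown. Knowledge of the future can improve its worst-case storage by a factor of at most two in the plane. In every fixed higher dimension it can reduce the storage from $n$ to order $\log n$, and no further.

Two questions remain. The dependence on $d$ is determined only up to a factor $O(\log\log n)$ when $d$ grows more slowly than every power of $\log n$. Moreover, our examples use rapidly decreasing scales, and our futures may have very small margins. We do not know the answer to Question 1 under a prescribed lower bound on the future margin.

## Appendix

**Proof (of Lemma 5)** Let $f(x)=w\cdot x+b$ describe the slab, and suppose by symmetry that the touched example is $(x_i,+1)$. The touched positive inputs lie on a hyperplane, so there are at most $d$ of them and they are affinely independent. Choose an affine function $\varphi$ that vanishes at $x_i$ and equals $1$ at the others. Fix $\lambda$ with $2\lambda>\varphi$ at all touched negative inputs. For all small $\varepsilon>0$, the function $f+\varepsilon(\varphi+\lambda(f-1))$ describes a slab isolating $(x_i,+1)$.

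A PSV is touched by a separating slab, hence isolated by one. The boundary hyperplane of that slab through the PSV is a witness. Conversely, thickening a witness slightly towards the opposite class gives an isolating slab. Adding one of its rungs makes it optimal by (F1). ■

**Proof (of Lemma 7)** Let $\sigma_t$ isolate $(x_t,y_t)$ and have rung $(p_t,q_t)$, for $t=1,\dots,m$. Clearing is an open condition and $d\ge2$, so we may slide each rung slightly until neither of its ends is $x_t$.

If $y_t=+1$, let the $t$-th pair of future examples be
$$(p_t',+1),\ (q_t,-1),\qquad p_t':=p_t+\eta(p_t-x_t).$$
If $y_t=-1$, move $q_t$ away from $x_t$ in the same manner instead. For small $\eta>0$, all later slabs clear this pair. Hence $\sigma_t$ separates $\mathcal D\cup\mathcal F_{2t}$, and $\mathcal F$ is a future.

Suppose $y_t=+1$, the other case being symmetric. Since $p_t$ lies between $x_t$ and $p_t'$, the slab $\sigma_t$ is optimal for $\mathcal D\cup\mathcal F_{2t}$ by (F1).

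If $\mathcal S$ omits $(x_t,y_t)$, then $\sigma_t$ touches only $p_t'$ and $q_t$ in $\mathcal S\cup\mathcal F_{2t}$. These two points do not form a rung, so by (F1) the optimal slab of $\mathcal S\cup\mathcal F_{2t}$ is strictly wider. It cannot have the same middle hyperplane as $\sigma_t$, because it would then contain $q_t$ in its interior. Thus $\mathcal S$ is not sufficient. ■

**Proof (of Lemma 8)** Let $u_t$ be the normal of the witness for $(x_t,y_t)$, and let $u_t'$ be the unit vector in the direction of $u_t+\varepsilon_ty_t(x_t-z)$. Then
$$\delta_t:=2y_t\,u_t'\cdot(x_t-z)$$
is positive and tends to $0$ with $\varepsilon_t>0$. For small $\varepsilon_t$, the slab with normal $u_t'$, width $\delta_t$ and middle hyperplane through $z$ isolates $(x_t,y_t)$. Give it the rung $z\pm\delta_tu_t'/2$.

A later slab, of index $t'$, clears this rung exactly when $\delta_{t'}<\delta_t\,u_t'\cdot u_{t'}'$. This holds if each $\varepsilon_t$ is chosen small enough after its predecessors. ■

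**Proof (of Prop. 9)**

*(a) Lower bound.* For a unit vector $u$, let $g(u)$ be the minimum of $u\cdot x$ over the positive inputs minus its maximum over the negative inputs. The set $\{g>0\}$ lies in an open half-circle. It contains the normal $u_0$ of the OSH, which maximizes $g$, and the normal of every witness.

Choose a witness for each PSV. After small tilts, their normals are distinct, differ from $u_0$, and give distinct projections to distinct inputs. At least half of them lie on one side of $u_0$. Call these $u_1,\dots,u_m$, in order of increasing angle from $u_0$. Let $u_t^\perp$ be $u_t$ rotated by a right angle in the same sense.

Let $\sigma_t$ be the widest separating slab with normal $u_t$. It touches exactly one positive input $x^+$ and one negative input $x^-$, and one of the two is the PSV associated with $u_t$. Write
$$x^+-x^-=\delta u_t-\tau u_t^\perp,\qquad u_0=\cos\phi\,u_t-\sin\phi\,u_t^\perp,\qquad 0<\phi<\pi.$$
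Then $\delta=g(u_t)\le g(u_0)\le\delta\cos\phi+\tau\sin\phi$, so $\tau>0$. Give $\sigma_t$ the rung
$$p_t=x^++\tfrac{\tau}{2}u_t^\perp,\qquad q_t=x^--\tfrac{\tau}{2}u_t^\perp.$$
For $t'>t$ we have $u_{t'}\cdot u_t^\perp>0$. Since $\sigma_{t'}$ separates $x^+$ and $x^-$, it clears this rung.

Finally, narrow each slab slightly on the side away from its PSV, and shorten its rung accordingly. The result is a chain of length $m\ge n/2$, and Lemma 7 applies.

*(b) Example.* Take the negative input $(0,-n^2)$ and the positive inputs $(k,k^2)$, for the integers $-\lfloor(n-2)/2\rfloor\le k\le\lceil(n-2)/2\rceil$. No three are collinear, since the slopes $k+n^2/k$, $k\ne0$, are distinct. The tangents to the parabola and the horizontal line through $(0,-n^2)$ are witnesses, so all $n$ examples are PSVs.

The normal $(a_1,a_2)$ of a separating slab has $a_2>0$. Comparison with the input $(0,0)$ shows that $a_1\le-a_2$ if the slab touches a point with $k>0$, and $a_1\ge a_2$ if it touches one with $k<0$. Normals of these two kinds have nonpositive inner product.

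Along a future, each optimal slab separates the rungs that (F1) provides for the earlier ones. Any two optimal normals therefore have positive inner product. Hence a future activates points on at most one side of $k=0$, and $R\le2+\lceil(n-2)/2\rceil$. ■

**Proof (of Prop. 10)**

*(a) States.* A *state* consists of an open convex cone $B\subset\mathbb R^d\setminus\{0\}$, a finite set $\mathcal K$ of examples, and two members $(p,+1),(q,-1)$ of $\mathcal K$, such that:

- $u\cdot u'>1/2$ for all unit vectors $u\in B$ and $u'\in\overline B$;
- for each $u\in B$, the point $p$ minimizes $u\cdot x$ over the positive inputs of $\mathcal K$, and $q$ maximizes it over the negative ones.

A witness $\{u\cdot x=c\}$ is *admissible* if $u\in B$ and $u\cdot q<c<u\cdot p$. An example of $\mathcal D$ is *alive* if it has an admissible witness. Suppose that $m\ge1$ examples are alive, and fix one admissible witness for each.

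Let $O$ be the set of slabs with normal in $B$ that clear $p$ and $q$. It is open and convex in the coordinates $(w,b)$, and its slabs clear all of $\mathcal K$. Let $A$ consist of the slabs in $O$ that separate $\mathcal D$ and touch some example of it. Thickening an admissible witness shows that $A\neq\emptyset$.

Let $\sigma^*$ be a widest slab in $\overline A$, with normal $u^*$ and width $\delta$. It exists because the separating pairs $(w,b)$ with $\|w\|$ at most a given bound form a compact set. By Lemma 5, $\sigma^*$ is a limit of slabs in $O$ that isolate one fixed example $e^*$.

*(b) A rung that most witnesses respect.* We claim that $\sigma^*$ has a rung $(p^*,q^*)$ such that at least $(m-2)/2$ of the fixed witnesses satisfy
$$u\cdot q^*<c<u\cdot p^*. \tag{3}$$

*Case 1: some slab in $O$ separates $\mathcal D$ and is wider than $\delta$.* The convex set $W=\{(w,b)\in O:\|w\|<2/\delta\}$ then meets the polyhedron of slabs separating $\mathcal D$. By the choice of $\delta$, it does not meet the boundary of that polyhedron. Since $W$ is connected, every slab in $W$ clears $\mathcal D$.

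It follows that every admissible witness satisfies
$$u\cdot(p-q)\le\delta. \tag{4}$$
Otherwise, for small $\varepsilon$, the slab $(u,\,u\cdot q+\varepsilon,\,u\cdot p-\varepsilon)$ would belong to $W$ and contain an input in its interior.

Each slab in $O$ that isolates $e^*$ is bounded on one side by an admissible witness. Passing to the limit, (4) holds for $u^*$ as well. As $\sigma^*$ has width $\delta$ and separates $p$ and $q$, it touches both. Hence $(p,\,p-\delta u^*)$ and $(q+\delta u^*,\,q)$ are rungs of $\sigma^*$.

Let $u$ be the normal of an admissible witness. The projections of the two rungs on $u$ span the intervals
$$(u\cdot p-\delta\,u\cdot u^*,\ u\cdot p)\quad\text{and}\quad(u\cdot q,\ u\cdot q+\delta\,u\cdot u^*).$$
Each is longer than $\delta/2$, so by (4) they cover $(u\cdot q,u\cdot p)$. One of the rungs thus satisfies (3) for at least $m/2$ witnesses.

*Case 2: there is no such slab.* Let $P$ be the convex hull of $p$ and the positive inputs of $\mathcal D$, and $N$ that of $q$ and the negative inputs. Let $B^*=\{\nu:\nu\cdot u\ge0\ \text{for all }u\in B\}$. Let
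$$z=p'+\nu-q',\qquad p'\in P,\ \nu\in B^*,\ q'\in N,$$
be the point of least norm in the closed convex set $P+B^*-N$. Since $\sigma^*$ separates $P$ from $N$ and $u^*\in\overline B$, we have $u^*\cdot z\ge\delta$.

Minimality gives $z\cdot z'\ge\|z\|^2$ for all $z'\in P+B^*-N$. Hence $z\in B^{**}=\overline B$, and in the direction of $z$ there is a gap of at least $\|z\|$ between $N$ and $P$. If $\|z\|>\delta$, a nearby direction in $B$ would put us in Case 1. Therefore $z=\delta u^*$, and $(p^*,q^*):=(p'+\nu,q')$ is a rung of $\sigma^*$.

An admissible witness through the input $x_i$ satisfies
$$u\cdot q^*=u\cdot q'\le c\le u\cdot p'\le u\cdot p^*.$$
Moreover, $u\cdot q'=c$ forces $q'=x_i$, and $u\cdot p'=c$ forces $p'=x_i$. So (3) fails for at most two witnesses. This proves the claim.

*(c) The next state.* Choose a slab $\sigma\in O$ that isolates $e^*$ and is close to $\sigma^*$. Choose a rung $(p^\circ,q^\circ)$ of $\sigma$ close enough to $(p^*,q^*)$ that the inequalities (3) persist. Add $e^*$ and this rung to $\mathcal K$. Leaving out the witness of $e^*$, at least $(m-4)/2$ witnesses have the whole enlarged set $\mathcal K$ strictly on its correct sides.

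Among $p,q,p^\circ,q^\circ,e^*$, three have one label and two have the other. Split $B$ according to which positive one has the smallest projection and which negative one has the largest, counting coincident points once. Up to finitely many hyperplanes, this divides $B$ into at most six open convex cones. Each defines a state for the enlarged $\mathcal K$. After small tilts of the witnesses to avoid these hyperplanes, one of the states has at least $(m-4)/12$ alive examples.

Repeat the construction in that state. The successive slabs $\sigma$ form a chain, because each clears the current set $\mathcal K$. If $m\ge12^k$ with $k\ge1$, the next number of alive examples is an integer at least $12^{k-1}-1/3$, hence at least $12^{k-1}$. The chain therefore has length greater than $\log_{12}m$.

*(d) The first state.* By the standard volume bound, the unit sphere is covered by at most $5^d$ open balls of radius $1/2$ centered on it. One of them, with center $v$, contains normals of witnesses for at least $n/5^d$ PSVs. Let $B$ be the cone over the corresponding cap.

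Pick a positive input $x^+$ and a negative input $x^-$. Set $p=x^++v$, $q=x^--v$ and $\mathcal K=\{(p,+1),(q,-1)\}$. This is a state in which all those witnesses are admissible. With $H=H(\mathcal D)$, Lemma 7 gives
$$n<5^d\,12^{H}. \tag{5}$$

*(e) Removing the dimension.* It remains to show $H\ge d-1$, since (5) then gives $n<5\cdot60^H$. For $d\le3$ this follows from (1). Let $d\ge4$ and consider the cone
$$V:=\{(w,b):y(w\cdot x+b)\ge0\ \text{for all }(x,y)\in\mathcal D\}. \tag{6}$$
By Assumption 2, $V$ is pointed and full-dimensional. An extreme ray gives an affine function $f$ that vanishes at exactly $d$ inputs $x_1,\dots,x_d$ and has the correct strict sign at the others.

Choose $\lambda_1,\dots,\lambda_d$ with sum $1$ such that at least two of the numbers $\lambda_jy_j$ are positive and at least two are negative. Put $z=\sum_j\lambda_jx_j$, which is none of the $x_j$.

For each $i$ there are numbers $\gamma_j$ with $\gamma_i=0$, $\gamma_j>0$ for $j\neq i$, and $\sum_j\lambda_jy_j\gamma_j=0$. Let $\varphi_i$ be an affine function with $\varphi_i(x_j)=y_j\gamma_j$, so that $\varphi_i(z)=0$. For small $\varepsilon>0$, the zero set of $f+\varepsilon\varphi_i$ is a witness for $(x_i,y_i)$ through $z$. These $d$ witnesses have nearly equal normals, so Lemmas 7 and 8 give $H\ge d$. ■

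**Proof (of Prop. 11)** Write $H=H(\mathcal D)$. Every nonzero point of the cone (6) has $w\ne0$ and makes at most $d$ constraints tight. Hence $V$ is the cone over a simple $d$-polytope $\Pi$. By Lemma 5 it has $n$ facets, and the relative interior of each facet consists of the witnesses for one PSV.

Rotate the inputs so that no vertex of $\Pi$ has a vanishing coordinate of $w$. Call a facet *inner* if $w$ stays in one open orthant on it, and *outer* otherwise. A linear hyperplane of $\mathbb R^{d+1}$ *cuts* a facet if the facet has points strictly on both sides.

*(a) Sections and degrees.* Cutting is an open condition. The hyperplanes $\{(w,b):w\cdot z+b=0\}$, with $z$ not an input, are dense. Such a hyperplane provides a witness through $z$ for each facet that it cuts. Lemmas 7 and 8 thus give:

1. A hyperplane cuts at most $H$ inner facets of any one orthant.
2. A hyperplane cuts at most $2^dH$ facets. To see this, classify the normals of the witnesses by the orthants of a generic orthonormal frame.
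3. Every facet has at most $2^dH$ neighbors, and an inner facet has at most $H$. Indeed, the hyperplane of a facet, moved slightly into $\Pi$, cuts all its neighbors. For an inner facet the resulting section stays in one orthant.

*(b) Distant facets.* Put $r=\lceil H/(d(d-1))\rceil$ and suppose that
$$n\ge4d\,4^dH^{2r+1}. \tag{7}$$
Each outer facet is cut by some hyperplane $w_j=0$, so there are at most $d\,2^dH$ of them. By item 3 and $H\ge2$, the number of facets within graph distance $2r$ of an outer facet is at most
$$d\,4^dH\,(1+H+\dots+H^{2r})\le2d\,4^dH^{2r+1}.$$
By (7), some orthant contains more than $2dH^{2r}$ of the remaining facets. The ball of radius $2r$ around any of these consists of inner facets of the same orthant, and has at most $2H^{2r}$ members. We can therefore choose $d$ of them, $G_1,\dots,G_d$, at pairwise distances greater than $2r$.

*(c) A large section.* Pass a linear hyperplane through a relative interior point of each $G_j$. It contains none of these facets, since it would then meet $\Pi$ in that facet alone. Hence it cuts all of them. Perturb it so that it misses the vertices of $\Pi$.

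The section is a $(d-1)$-polytope whose facets correspond to the cut facets of $\Pi$. Since $\Pi$ is simple, facets adjacent in the section are adjacent in $\Pi$.

For $1\le k\le r$, the cut facets at distance exactly $k$ from $G_j$ in $\Pi$ separate $G_j$ from the other $G_i$ in the facet graph of the section. By (F2) there are at least $d-1$ of them. These $dr$ sets are disjoint. The hyperplane thus cuts at least $d+d(d-1)r>H$ inner facets of one orthant, contradicting item 1.

*(d) Conclusion.* Hence (7) fails. For $d\ge3$ and $n\ge100^d$ we have $4d\,4^d\le10^d\le\sqrt n$, so
$$\frac12\log n<\Bigl(\frac{2H}{d(d-1)}+3\Bigr)\log H. \tag{8}$$
Note that $d\le\log n$. If $H\ge\min\{n^{1/12},(\log n)^3\}$, then $H$ is at least an absolute constant times $(\log n)^3\ge d^2\log n$, and we are done. Otherwise (8) gives
$$H\log H>\frac{d(d-1)}8\log n\ge\frac{d^2}{12}\log n,$$
and $\log H\le3\log\log n$ completes the proof. ■

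**Proof (of Prop. 12)**

*(a) Coordinates.* Let $\xi=(\theta,c)\in\mathbb R^{d-1}\times\mathbb R$ represent the oriented hyperplane $\{x:(\theta,1)\cdot x=c\}$. We call the direction of $c$ vertical. An example $(x,y)$ corresponds to the affine function
$$f(\xi)=y\bigl((\theta,1)\cdot x-c\bigr),$$
whose *slope* $\partial f/\partial c$ is $-y$. Every affine function with nonzero slope is a positive multiple of exactly one such $f$. We may thus specify a dataset by a list of affine functions.

Let $Q$ be the set where all these functions are nonnegative, and suppose that $Q$ is bounded with nonempty interior. Then the dataset is separable, and every separating $(w,b)$ has $w_d>0$. Otherwise, adding a nonnegative multiple of a strict separator with $w_d=1$ would give a strict separator with $w_d=0$. That would be a direction in which $Q$ is unbounded.

A separating slab with normal proportional to $(\theta,1)$ therefore corresponds to the vertical segment
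$$\{\theta\}\times[\beta/u_d,\ \alpha/u_d]\subseteq Q.$$
The length of the segment is at least the width of the slab. If the slab touches an example, the function of that example vanishes at an endpoint.

A *tip* is a point of $Q$ at which exactly $d$ of the functions vanish, with linearly independent gradients and with slopes of both signs. Let $f_+$ and $f_-$ be two of them, with slopes $-1$ and $+1$. A vertical segment in $Q$ through $\xi$ has length at most $f_+(\xi)+f_-(\xi)$. Hence vertical segments that pass near a tip are short.

*(b) The levels.* We construct functions level by level. Let $Q_\ell$ be the polytope defined by levels $0,\dots,\ell$. We maintain three properties:

1. $Q_\ell$ has nonempty interior, and for each function $f$ there is a point $\xi_f\in Q_\ell$ at which only $f$ vanishes.
2. No $d+1$ inputs lie on a hyperplane.
3. $Q_\ell$ has a set $T_\ell$ of $(d+1)d^\ell$ tips, no $d+1$ of which lie on a hyperplane.

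Level $0$ consists of the barycentric coordinates of a simplex $Q_0\subset\{\|\theta\|<1\}$. Up to a common positive factor, their slopes can be any $d+1$ nonzero numbers with sum zero. Since $d\ge3$, we can take at least two of each sign. All vertices are then tips, and they form $T_0$.

Given $Q_\ell$, choose $\rho_\ell>0$ such that
$$\text{no hyperplane passes within distance }\rho_\ell\text{ of }d+1\text{ points of }T_\ell. \tag{9}$$
Around the tips $v\in T_\ell$ choose disjoint open balls $U_v$ of radius at most $\rho_\ell/2$. Take them so small that they contain no point $\xi_f$, that only the $d$ functions vanishing at $v$ have zeros in $U_v$, and that
$$\text{every vertical segment in }Q_\ell\text{ that meets }U_v\text{ has length at most }\rho_\ell/4. \tag{10}$$

We attach $d+1$ new functions to each $v$. Use the $d$ functions vanishing at $v$ as affine coordinates $s=(s_1,\dots,s_d)$. Then $Q_\ell$ is contained in $\{s\ge0\}$ and agrees with it in $U_v$.

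The slopes of the $s_j$ have both signs. We can therefore choose linearly independent vectors $a_1,\dots,a_d$ with positive entries such that $a_j\cdot s$ has positive slope for $j<d$ and negative slope for $j=d$. With $\mathbf 1=(1,\dots,1)$, define
$$g_j=a_j\cdot(s-\eta\mathbf 1)\quad(1\le j\le d),\qquad g_0=g_1+\dots+g_{d-1}+\lambda g_d-\eta^2.$$
Here $\lambda>0$ is fixed so large that $g_0$ has negative slope.

Each $g_j$ is a positive combination of the coordinates minus a constant that tends to $0$ with $\eta$. For small $\eta>0$ we thus have
$$Q_\ell\cap\{g_j\le0\}\subset U_v,\qquad j=0,\dots,d. \tag{11}$$

For $1\le k\le d$, let $v_k$ be the point where all $g_j$ with $j\in\{0,\dots,d\}\setminus\{k\}$ vanish. These functions have independent gradients, and $g_k(v_k)>0$. The coordinates of $v_k$ are $\eta\mathbf 1+O(\eta^2)$, so for small $\eta$ it lies in $U_v$ and in the interior of $Q_\ell$. By (11), the functions attached to other tips are positive at $v_k$.

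The functions vanishing at $v_k$ include $g_0$, which has negative slope. Because $d\ge3$, they also include some $g_j$ with $1\le j<d$, which has positive slope. So $v_k$ is a tip of $Q_{\ell+1}$. Let $T_{\ell+1}$ consist of all these points, over all $v\in T_\ell$.

Property 1 persists for the old functions by (11). It holds for the new ones because each of them vanishes at a tip.

The hyperplanes $\{g_j=0\}$ are the facet hyperplanes of the simplex with vertices $\eta\mathbf 1,v_1,\dots,v_d$. This simplex can be perturbed freely, through either its facets or its vertices, and the properties just established survive small perturbations. The general position conditions in properties 2 and 3 are open and dense among these perturbations, so both can be enforced.

*(c) The dataset.* Let $L=\lfloor\log_d n\rfloor\ge1$. Level $L$ contains $(d+1)^2d^{L-1}>n$ functions. Let $\mathcal D$ consist of the first $n$ examples in order of level. It contains level $0$ and uses no level beyond $L$. It satisfies Assumption 2, and the points $\xi_f$ are witnesses. By Lemma 5 all its examples are PSVs.

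*(d) Counting activations.* Fix any future, and let $I_t$ be the vertical segment of the optimal slab of $\mathcal D\cup\mathcal F_t$. Fix $\ell<L$ and suppose that some example of level $\ell+1$ is activated. Then $\mathcal D$ contains all lower levels, so $I_t\subseteq Q_\ell$ for every $t$. By (11), whenever an example attached to $v\in T_\ell$ is an SV at time $t$, the segment $I_t$ meets $U_v$.

Let $t_0$ be the first time at which an example of level $\ell+1$ is an SV. By (10), the optimal slab at that time has width at most $\rho_\ell/4$. By (F1), there are points $p$ and $q$ in the convex hulls of the two classes of $\mathcal D\cup\mathcal F_{t_0}$ with $\|p-q\|\le\rho_\ell/4$.

From time $t_0$ on, every optimal slab separates $p$ from $q$. Thus, for $t\ge t_0$ and $(\theta,c)\in I_t$,
$$0\le(\theta,1)\cdot p-c\le(\theta,1)\cdot(p-q)\le\sqrt2\,\rho_\ell/4<\rho_\ell/2.$$
All these segments lie within $\rho_\ell/2$ of the single hyperplane $\{(\theta,c):c=(\theta,1)\cdot p\}$. Every tip of $T_\ell$ with an activated example attached is therefore within $\rho_\ell$ of this hyperplane. By (9) there are at most $d$ such tips.

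Each of the levels $1,\dots,L$ thus contributes at most $d(d+1)$ activated examples, and level $0$ contributes at most $d+1$. This proves (2).

*(e) Appending a feature.* Embed the inputs in $\mathbb R^{d+1}$ with last coordinate zero. The witness $\xi_f=(\theta,c)$ extends to the witness $(\theta,1)\cdot x+(c/M)x_{d+1}=c$, which passes through $(0,\dots,0,M)$. Since $\|\theta\|<1$ on $Q_0$, the normals have pairwise positive inner products for large $M$. Lemmas 7 and 8 then give $H=n$, as claimed in Sec. V-B. ■
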